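# The Exact Statistical Limit of Deep Learning under Symmetric Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priebe, Huang, Villar, Mu and Chen showed that an $L_1$-consistent classifier remains asymptotically Bayes optimal under symmetric label noise of any fixed probability $\alpha<\frac{K-1}{K}$, where $K$ is the number of classes. How close to this threshold can one go with $n$ examples? We allow $\alpha$ and $K$ to vary arbitrarily with $n$, and prove that universal consistency is possible if and only if $nC/\log K\to\infty$, where $C$ is the Shannon capacity of the label channel. One explicit deep network, trained in a single pass without knowing or estimating $\alpha$, is consistent throughout this region. Its finite-sample risk bound is minimax optimal up to a logarithm over a class of shallow network posteriors. For fixed $K$, the limit is also reached by unregularized stochastic gradient descent on the cross-entropy loss. The hypothesis of $L_1$-consistency is too weak for these conclusions: already for two classes, every linear smoother fails before the limit.

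## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times[K]$, where $K\ge2$. Write $\mu$ for the law of $X$, $p_k(x)=\mathbb P[Y=k\mid X=x]$ for the posteriors, and $g^*=\arg\max_kp_k$ for the Bayes rule. The learner receives $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$. Given $(X,Y)$, the noisy label $Z$ equals $Y$ with probability $1-\alpha$ and is otherwise uniform on the remaining labels. We assume $0\le\alpha<\frac{K-1}{K}$. A classifier $\tilde g_n$ built from these data is judged on clean labels, through
$$\mathcal E(\tilde g_n)=\mathbb E L(\tilde g_n)-L(g^*),\qquad L(g)=\mathbb P[g(X)\ne Y].$$

The noisy posteriors $q_k(x)=\mathbb P[Z=k\mid X=x]$ satisfy
$$q_k=b+\lambda p_k,\qquad \lambda=1-\frac{K\alpha}{K-1},\qquad b=\frac{1-\lambda}{K},\qquad b+\lambda=1-\alpha. \tag{1}$$
They are therefore ordered like the clean posteriors. For fixed $\alpha$ and $K$, it follows that the plug-in rule $\tilde g_n=\arg\max_kq_{kn}$ is consistent whenever the estimates $q_{kn}$ are $L_1$-consistent for $q_k$. This is the main theorem of Priebe et al. [1], who apply it to deep neural networks (DNNs).

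That theorem does not say how much noise a sample of size $n$ can bear. We ask how fast $\lambda$ may vanish as $n$ and $K$ grow, and whether a DNN that ignores the noise can go as far as a method that knows $\alpha$. The answers involve
$$C=\log K+(1-\alpha)\log(1-\alpha)+\alpha\log\frac{\alpha}{K-1},\qquad N=\frac{nC}{\log K},\qquad S=\frac{n\lambda^2}{1-\alpha}.$$
Here $C$ is the capacity of the channel $Y\to Z$, so $N$ is the number of clean labels that $n$ noisy labels could convey. The quantity $S$ will act as the sample size in our risk bounds.

**Related work.** Consistency at a fixed noise level goes back to Lugosi [2], and is developed in [3], [4], [5]. The closest result is due to Zhu, Zhang, Gangrade and Scott [6], who treat instance-dependent noise. Suppose the Bayes rule lies in a class of Natarajan dimension $d_{\rm N}$. Under symmetric noise, their bound for noise-ignorant minimization of the empirical 0–1 loss is $\tilde O(\sqrt{d_{\rm N}/(n\lambda^2)})$, which is informative only when $n\lambda^2$ is large. For two classes the scale $n\lambda^2$ is classical [7], as are information-theoretic lower bounds for learning from noisy examples [8].

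For networks, Li, Soltanolkotabi and Oymak [9] prove robustness of early stopping on clustered data at small noise levels, and Liu et al. [10] give excess risk bounds under noisy labels. Ji, Li and Telgarsky [11] and Drews and Kohler [12] prove consistency of networks trained by gradient descent for a fixed data distribution. None of these works determines the noise sequences along which learning is possible.

**Our contribution.** We show that $N\to\infty$ is necessary for any rule and sufficient for an explicit noise-ignorant DNN (Theorem 1). When $n\ge K\log K$, the condition reads $\lambda\gg\sqrt{\log K/(nK)}$. This improves on the requirement $\lambda\gg n^{-1/2}$ from [6] by a factor $K/\log K$ in sample size. We also give a finite-sample bound and a nearly matching lower bound (Theorems 2 and 3). Finally, we show that no linear smoother reaches the limit (Theorem 4), while ordinary stochastic gradient descent does so for fixed $K$ (Theorem 5).

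Several tools are borrowed. The parallel architecture, and the idea that its inner weights move little, come from [12]. Comparison with an infinitely wide network follows [11], [13]. The multiplicative update and its potential function come from [14], [15]. Adaptation through small initial weights and a grid of learning rates is familiar in online learning [16], [17], and the link between squared weights and multiplicative updates is from [18].

## 2 Main Results

We first define consistency for varying $K$ and $\alpha$ and describe the network. We then prove the characterization, and afterwards turn to optimal rates, linear smoothers and gradient descent.

**Definition 1 (Consistency along a sequence).** A possibly randomized rule is *universally consistent along* $(K_n,\alpha_n)$ if the following holds for every random pair $(X,V)$ in $\mathbb R^d\times\{1,2,\dots\}$ and all maps $\iota_n:\{1,2,\dots\}\to[K_n]$. If the $n$th problem has clean label $Y=\iota_n(V)$ and noise probability $\alpha_n$, then $\mathcal E(\tilde g_n)\to0$.

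Thus the population of categories is fixed, while their grouping and naming are arbitrary. Constant $K_n$ and $\iota_n$ cover every distribution of $(X,Y)$. We usually suppress the index $n$. The result to be improved is the following.

**Theorem 1 in [1].** *Fix $K$ and $\alpha<\frac{K-1}{K}$. If $\mathbb E\sum_k|q_{kn}(X)-q_k(X)|\to0$, then the risk of the plug-in rule converges to $L(g^*)$.*

**The network.** A *block* $\varphi(x;\theta)\in[0,1]$ is a fully connected network applied to $\bar x=x/(1+|x|)$. It has any fixed depth and widths, a single output unit, and the logistic activation $\sigma$ at every unit. The vector $\theta$ collects its weights and biases. The DNN runs blocks in parallel:
$$f_k(x)=\sum_j(w^+_{kj}-w^-_{kj})\,\varphi(x;\theta_j),\qquad w^\pm_{kj}>0,\quad k\in[K]. \tag{2}$$
The $\theta_j$ are initialized independently from the standard Gaussian law $\nu$.

**Training.** Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $K_0=\min(K,n)$. Choose a width $M$ and an inner step size $\beta\ge0$.

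1. Rank the labels by decreasing frequency among the first $m$ examples, breaking ties by index. If label $k$ has rank $\rho_k$, put $s_k=1/K+1/\rho_k^2$.
2. Use groups $i=1,\dots,1+\lfloor\log_4K_0\rfloor$ of $M$ blocks each. A block $j$ in group $i$ has learning rate $\eta_j=2^{-i}\sqrt{K_0/n}$ and initial output weights $w^\pm_{kj}=2^{-i}\eta_js_k/(MK_0)$.
3. Pass once through the next $m$ examples. Let $\hat q_k$ be $1/K+f_k$ clipped to $[0,1]$. On the example $(X,Z)$, compute the residuals $r_k=\hat q_k(X)-\mathbf 1\{Z=k\}$ and update simultaneously
$$w^\pm_{kj}\leftarrow w^\pm_{kj}\big(1\mp\eta_jr_k\varphi(X;\theta_j)\big), \tag{3}$$
$$\theta_j\leftarrow\theta_j-\beta\sum_kr_k\nabla_{\theta_j}f_k(X). \tag{4}$$
4. Let $q_{kn}$ be the estimate $\hat q_k$ held just before a uniformly random step, and return the plug-in rule.

The procedure uses neither $\alpha$ nor an estimate of it, and it does not correct or filter any label.

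**Theorem 1.** *Let $(K_n,\alpha_n)$ be any sequence, and let $M_n/(1+\beta_nn^2)\to\infty$. The following are equivalent.*

1. *$nC/\log K\to\infty$.*
2. *Some rule, which may depend on $\alpha_n$, is universally consistent along $(K_n,\alpha_n)$.*
3. *The DNN above is universally consistent along $(K_n,\alpha_n)$.*

The proof uses a finite-sample bound and three lemmas. The lemmas are proved in the Appendix. Write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for $L_2$ norms, and let
$$H(u,w)=u\log(u/w)-u+w\ge0.$$

**Lemma 1.** *(a) Every plug-in rule satisfies*
$$\mathcal E\le\frac1\lambda\,\mathbb E\sum_k|q_{kn}(X)-q_k(X)|,\qquad \mathcal E^2\le\frac2{\lambda^2}\sum_k\mathbb E\|q_{kn}-q_k\|_\mu^2 .$$
*(b) We have $C\le H(b+\lambda,b)$, $S\ge N/3$, and*
$$\tfrac14\lambda\log(1+(K-1)\lambda)\le C\le\lambda\log(1+(K-1)\lambda).$$

For a bounded measurable function $a(\theta)$, define
$$\varphi_a(x)=\int a(\theta)\varphi(x;\theta)\,\nu(d\theta),$$
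$$\Lambda(a)=1\vee\sup\{|\nabla_\theta\varphi(x;\theta)|:x\in\mathbb R^d,\ \operatorname{dist}(\theta,\{a\ne0\})\le1\}.$$
Call $a$ *admissible* if $\Lambda(a)<\infty$. Admissible functions form a linear space containing all bounded functions of bounded support. If the blocks are single neurons, every bounded $a$ is admissible. Below, a subscript $t$ denotes the value just before step $t$.

**Lemma 2.** *(a) For every $\mu$, the functions $\varphi_a$ with $a$ admissible are dense in $L_2(\mu)$.*

*(b) Suppose the $\theta_j$ follow (4) with $|r_k|\le1$. Let $W_t$ be the sum of all output weights $w^\pm_{kj,t}$, and suppose $\sum_t\mathbb EW_t\le\Gamma$. For admissible $a$ and a fixed group of $M$ blocks, put $\varphi_{a,t}=M^{-1}\sum_ja(\theta_{j,1})\varphi(\cdot\,;\theta_{j,t})$. Then*
$$\mathbb E\|\varphi_{a,t}-\varphi_a\|_\mu^2\le\frac2M\big(\|a\|_\nu^2+\beta\Lambda(a)^2\Gamma\|a\|_\infty^2\big).$$

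**Lemma 3.** *Let $0<\varepsilon\le1$, $\rho\ge1$ and $N\ge144/\varepsilon^2$. With probability at least $1-\frac{12}{\varepsilon^3S}-\frac5{\varepsilon\rho}$, every label with $\mathbb P[Y=k]\ge\varepsilon$ has rank $\rho_k\le\rho$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose $S\ge1$. For every distribution of $(X,Y)$, all admissible $a_1,\dots,a_K$ and all $\tau_1,\dots,\tau_K>0$, the DNN satisfies*
$$\mathcal E(\tilde g_n)\le\mathbb P[s_k<\tau_k\text{ for some }k]+c\sqrt{T_1+T_2+T_3},$$
*where, with $\Lambda=\max_k\Lambda(a_k)$,*
$$T_1=\sum_k\big\|p_k-\tfrac1K-\varphi_{a_k}\big\|_\mu^2,$$
$$T_2=\frac1S+\frac1{\sqrt S}\sum_k\|a_k\|_\nu\log\Big(2S\Big(1+\frac{\|a_k\|_\nu}{\tau_k}\Big)\Big),$$
$$T_3=\frac1M\sum_k\big(\|a_k\|_\nu^2+\beta\Lambda^2n^2\|a_k\|_\infty^2\big).$$
*For the choice $\tau_k=1/K$, the probability term is zero.*

*Proof.* Put $R=\sum_k\|a_k\|_\nu$. We may assume $R\le\sqrt S$, since otherwise $T_2\ge\log2$ and the bound is trivial. Condition on the first $m$ examples. It suffices to treat the event that $s_k\ge\tau_k$ for all $k$.

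*Step 1: one group has a suitable learning rate.* Let $\xi=K_0(1-\alpha)$. Since $K(1-\alpha)\ge1$ and $n(1-\alpha)\ge S\ge1$, we have $1\le\xi\le K_0$. Also $\xi\le4S$. Indeed, if $\lambda\le1/K$ then $\xi\le K(1-\alpha)\le2$. Otherwise $1-\alpha\le2\lambda$, and so $\xi\le n(1-\alpha)\le4S$.

Consider group $i=1+\lfloor\log_4\xi\rfloor$, for which $\xi<4^i\le4\xi$. Its learning rate $\eta$ satisfies $\frac14\le\eta^2n(1-\alpha)\le1$. Hence
$$\eta n\lambda\ge\frac{\sqrt S}2,\qquad\frac{\eta(1-\alpha)}\lambda\le\frac1{\sqrt S},\qquad\eta^2\le\frac1S. \tag{5}$$

For $j$ in this group, let $u^\pm_{kj}$ be the positive and negative parts of $\lambda a_k(\theta_{j,1})/M$. For all other $j$, let $u^\pm_{kj}=0$. Define
$$U_k=\sum_{j,\pm}u^\pm_{kj},\qquad\Phi_t=\sum_{k,j,\pm}\frac{H(u^\pm_{kj},w^\pm_{kj,t})}{\eta_j}.$$
By Jensen's inequality, $\mathbb EU_k^2\le\lambda^2\|a_k\|_\nu^2$.

*Step 2: the initial potential.* Since $\sum_ks_k\le3$,
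$$\sum_{k,j,\pm}w^\pm_{kj,1}/\eta_j\le6/K_0. \tag{6}$$
In the chosen group, the identity $\lambda\sqrt{nK_0}=\sqrt{S\xi}$ gives
$$\frac{u^\pm_{kj}}{w^\pm_{kj,1}}\le\frac{4^i\sqrt{S\xi}\,|a_k(\theta_{j,1})|}{s_k}\le\frac{32S^2|a_k(\theta_{j,1})|}{\tau_k}.$$
For $y>0$ we have $\int|a|\log(1+y|a|)\,d\nu\le\|a\|_\nu\log(1+y\|a\|_\nu)$. To see this, apply Jensen's inequality under the probability measure proportional to $|a|\,d\nu$, and use that $z\log(1+y'/z)$ increases in $z$ for $y'>0$.

Combine these facts with $H(u,w)\le w+u\log(1+u/w)$ and $1+32S^2z\le(2S(1+z))^5$. We obtain
$$\mathbb E\Phi_1\le\frac6{K_0}+\frac{5\lambda}\eta\sum_k\|a_k\|_\nu\log\Big(2S\Big(1+\frac{\|a_k\|_\nu}{\tau_k}\Big)\Big).$$
Now $m\ge n/3$ and $K_0n\lambda^2=\xi S\ge S$, so (5) yields
$$\frac{\mathbb E\Phi_1}{m\lambda^2}\le30\,T_2. \tag{7}$$

*Step 3: one update.* For $|z|\le\frac12$ we have $-\log(1-z)\le z+z^2$, and therefore
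$$H(u,w(1-z))-H(u,w)\le z(u-w)+z^2u.$$
Apply this with $z=\pm\eta_jr_k\varphi(X;\theta_{j,t})$, divide by $\eta_j$ and sum:
$$\Phi_{t+1}-\Phi_t\le-\sum_kr_k\,(f_{k,t}-\lambda\varphi_{a_k,t})(X)+\eta\sum_kU_kr_k^2. \tag{8}$$

Let $e_{k,t}=\hat q_{k,t}-q_k$ and $f_k^*=q_k-\frac1K=\lambda(p_k-\frac1K)$. Given the past and $X$, the residual $r_k$ has mean $e_{k,t}(X)$ and variance at most $q_k(X)\le1-\alpha$. Since $q_k\in[0,1]$, clipping gives $e_{k,t}(f_{k,t}-f^*_k)\ge e_{k,t}^2$. Thus, pointwise and for every real $y$,
$$e_{k,t}(f_{k,t}-y)\ge\tfrac34e_{k,t}^2-(f_k^*-y)^2. \tag{9}$$
Moreover $|e_{k,t}|\le1$, so $\eta U_ke_{k,t}^2\le\frac14e_{k,t}^2+\eta^2U_k^2$. Taking expectations in (8), we get
$$\frac12\sum_k\mathbb E\|e_{k,t}\|_\mu^2\le\mathbb E[\Phi_t-\Phi_{t+1}]+\lambda^2\sum_k\mathbb E\big\|p_k-\tfrac1K-\varphi_{a_k,t}\big\|_\mu^2+\eta(1-\alpha)\lambda R+\eta^2\lambda^2R^2. \tag{10}$$

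*Step 4: the inner weights.* Let $\Omega_t=\sum_{k,j,\pm}w^\pm_{kj,t}/\eta_j$. Then $\Omega_1\le3$ by (6), and $\Omega_{t+1}-\Omega_t=-\sum_kr_kf_{k,t}(X)$ by (3). By (9) with $y=0$, this increment has expectation at most $\sum_k\|f^*_k\|_\mu^2\le1$. Since $W_t\le\Omega_t/2$, we have
$$\sum_{t\le m}\mathbb EW_t\le m(m+2)/2\le n^2.$$
By Lemma 2(b), the sum over $k$ on the right of (10) is therefore at most $2T_1+4T_3$.

Finally, average (10) over $t\le m$ and divide by $\lambda^2$. Using $\Phi_{m+1}\ge0$, (5), (7) and $R\le\sqrt S$, we find
$$\frac1{2\lambda^2}\sum_k\mathbb E\|q_{kn}-q_k\|_\mu^2\le2T_1+30T_2+4T_3+\frac{2R}{\sqrt S}.$$
The last term is at most $3T_2$. Lemma 1(a) completes the proof. ∎

*Proof of Theorem 1.* Statement 3 plainly implies statement 2.

*1 implies 3.* By Lemma 1(b), $S\to\infty$. Fix $(X,V)$, the maps $\iota_n$, and $\delta\in(0,1)$. Let $P_v(x)=\mathbb P[V=v\mid X=x]$. Choose a finite set $\mathcal V$ of categories of positive probability with $\mathbb P[V\notin\mathcal V]\le\delta^2$, and put $\varepsilon=\min_{v\in\mathcal V}\mathbb P[V=v]$.

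Lemma 2(a) provides admissible functions $a^0$ and $a^v$, $v\in\mathcal V$, with
$$\|1-\varphi_{a^0}\|_\mu\le\delta,\qquad\|P_v-\varphi_{a^v}\|_\mu\le\delta/|\mathcal V|.$$
Fix $\rho\ge1$, and apply Theorem 2 with
$$a_k=\sum_{v\in\mathcal V:\,\iota_n(v)=k}a^v-\frac{a^0}K,\qquad\tau_k=\begin{cases}\rho^{-2},&k\in\iota_n(\mathcal V),\\1/K,&\text{otherwise.}\end{cases}$$
Pointwise,
$$\sum_k\big|p_k-\tfrac1K-\varphi_{a_k}\big|\le\sum_{v\notin\mathcal V}P_v+\sum_{v\in\mathcal V}|P_v-\varphi_{a^v}|+|1-\varphi_{a^0}|,$$
so $T_1\le9\delta^2$. The quantities $\Lambda$, $\sum_k\|a_k\|_\infty$ and $\max_k\|a_k\|_\nu/\tau_k$ are bounded uniformly in $n$. Hence $T_2\to0$ and $T_3\to0$.

Each label in $\iota_n(\mathcal V)$ has clean probability at least $\varepsilon$, and every other label has $s_k\ge\tau_k$. Lemma 3 therefore gives
$$\limsup_n\mathcal E(\tilde g_n)\le\frac5{\varepsilon\rho}+3c\delta.$$
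Let $\rho\to\infty$ and then $\delta\to0$.

*2 implies 1.* Suppose $N\le B$ along a subsequence. Fix an integer $J\ge2B$ and distinct points $x_1,\dots,x_J$. Let $V$ be uniform on $[J]$ and let $X=x_V$, so that the Bayes risk is zero. Draw $\iota(1),\dots,\iota(J)$ independently and uniformly from $[K]$.

The features are independent of $\iota$, and the noisy labels are $n$ outputs of a memoryless channel of capacity $C$. The mutual information between $\iota$ and the data is thus at most $nC$. Independence of the $\iota(v)$ and data processing give
$$\sum_vI\big(\iota(v);\tilde g_n(x_v)\big)\le nC.$$
Let $\bar e$ be the error probability averaged over $\iota$, and let $h_2$ be the binary entropy in bits. By Fano's inequality and the concavity of $h_2$,
$$1-\bar e-h_2(\bar e)\le N/J\le\tfrac12.$$
Since $h_2(1/20)<0.3$, this forces $\bar e>1/20$. So for each $n$ in the subsequence, some map $\iota_n$ has $\mathcal E(\tilde g_n)>1/20$. ∎

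**Remark 1.** By Lemma 1(b), the condition of Theorem 1 is equivalent to
$$\frac{n\lambda\log(1+K\lambda)}{\log K}\to\infty.$$
For fixed $K$, it says $\sqrt n\,(\frac{K-1}K-\alpha_n)\to\infty$. In that case the converse holds with a single distribution of $(X,Y)$, because one of the finitely many maps $[J]\to[K]$ recurs infinitely often. For $K\log K\le n$, the condition says $nK\lambda^2/\log K\to\infty$. For $K=n^2$, it says only $n\lambda\to\infty$.

**Remark 2.** Both parameter regimes of [1] are covered. If $\beta_n\le n^{-2}$, the width may grow arbitrarily slowly. If $M_n/n^2\to\infty$, the inner step size may be constant. For a fixed block architecture, training takes $O(nKM\log K)$ operations.

We next show that $S$ is the correct sample size in Theorem 2. Take the blocks to be single neurons. Let $\mathcal F_R$ be the set of distributions for which $p_k-\frac1K=\varphi_{a_k}$ holds $\mu$-almost everywhere, for some bounded $a_k$ with $\sum_k\|a_k\|_\nu\le R$.

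**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following holds for $R\ge8$ and $S\ge1$. With $\beta=0$ and $M\ge n$, the network satisfies*
$$\sup_{\mathcal F_R}\mathcal E(\tilde g_n)\le c_1\Big(\frac{R^2}S\Big)^{1/4}\sqrt{\log\big(2S(1+KR)\big)}.$$
*If $d\ge R\sqrt S+1$, then every rule, even one that knows $\alpha$ and $R$, satisfies*
$$\sup_{\mathcal F_R}\mathcal E(\tilde g_n)\ge c_2\min\Big\{1,\Big(\frac{R^2}S\Big)^{1/4}\Big\}.$$

*Proof.* The upper bound is trivial if $R>\sqrt S$. Otherwise apply Theorem 2 with $\tau_k=1/K$. Since $S\le n$, we have $T_3\le R^2/S\le R/\sqrt S$, and the bound follows.

For the lower bound we use Assouad's method. Write $\theta^{(0)}$ for the bias of a neuron and $\theta^{(1)},\dots,\theta^{(d)}$ for its weights. Put
$$\kappa=\int\operatorname{sign}(\theta^{(1)})\,\sigma\big(\theta^{(0)}+\theta^{(1)}/2\big)\,d\nu\in(0,1),$$
$$\varepsilon=\frac\kappa8\min\{1,(R^2/S)^{1/4}\},\qquad J=\lceil64S\varepsilon^2\rceil\le d.$$
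Let $X$ be uniform on the first $J$ standard basis vectors $x_1,\dots,x_J$. For $\zeta\in\{\pm1\}^J$, set $p_1(x_i)=\frac12+\varepsilon\zeta_i$ and $p_2(x_i)=\frac12-\varepsilon\zeta_i$.

The constant function $a\equiv1$ has $\varphi_a\equiv\frac12$. These posteriors are therefore represented by
$$a_{1},a_2=1-\frac2K\pm\frac\varepsilon\kappa\sum_{i\le J}\zeta_i\operatorname{sign}(\theta^{(i)}),\qquad a_k=-\frac2K\quad(k\ge3).$$
We have $\varepsilon\sqrt J\le8\varepsilon^2\sqrt S+\varepsilon\le\kappa R/4$. Hence $\sum_k\|a_k\|_\nu\le4+2\varepsilon\sqrt J/\kappa\le R$, and all these distributions lie in $\mathcal F_R$.

Flipping $\zeta_i$ changes two noisy posteriors at $x_i$ by $2\lambda\varepsilon$, and both are at least $(1-\alpha)/4$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the two sample laws have divergence at most $32S\varepsilon^2/J\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under uniform $\zeta$, any rule thus misses the Bayes label at $x_i$ with probability at least $\frac14$. A miss costs at least $2\varepsilon$ in conditional risk, so the average excess risk is at least $\varepsilon/2$. ∎

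Could the hypothesis of [1] already give the limit in Theorem 1? It cannot. Let $K=2$, and put $\zeta_i=1$ if $Z_i=1$ and $\zeta_i=-1$ otherwise. A *linear smoother* predicts class 1 or 2 according as $\sum_ih_i(x)\zeta_i$ is positive or negative, and breaks ties by a fair coin. The real weights $h_i(x)$ may depend on $n$, on all the features and on independent randomness, but not on the labels or on $\alpha$. Examples are nearest neighbor rules, kernel rules and kernel ridge regression, including with a neural tangent kernel, when their tuning does not use the labels. Many of these are universally $L_1$-consistent [19].

**Theorem 4.** *Suppose a linear smoother is consistent for every distribution when $\alpha=0$. Then there are a fixed distribution with zero Bayes risk and a noise sequence with $N\to\infty$ for which $\liminf_n\mathcal E(\tilde g_n)\ge1/12$.*

*Proof.* Let $X$ be uniform on a line segment. Write $h=(h_i(X))_{i\le n}$ and $A_n=\sum_ih_i/(\sqrt n|h|)$, with $A_n=0$ if $h=0$.

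Split the segment into $J$ equal intervals. For each interval $I$, apply consistency to the noiseless problem in which $Y=1$ exactly on $I$. It follows that, with probability tending to one, the interval $I$ containing $X$ satisfies $\sum_{X_i\in I}h_i\ge\sum_{X_i\notin I}h_i$. With probability tending to one, it also contains at most $2n/J$ sample points. On these events, Cauchy–Schwarz gives
$$\sum_ih_i\le2\sum_{X_i\in I}h_i\le2|h|\sqrt{2n/J}.$$
Since $J$ is arbitrary, there are $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$ and $\mathbb P[A_n>\delta_n]\to0$.

Now let $Y\equiv1$ and $\lambda=(n\delta_n)^{-1/2}$. Then $\lambda\to0$ and $n\lambda^2\to\infty$, so $N\to\infty$. The $\zeta_i$ are independent with mean $\lambda$, and are independent of $h$. Condition on $h$. If $h=0$, the error probability is $\frac12$. If $h\ne0$ and $A_n\le\delta_n$, then
$$\frac{\sum_ih_i\zeta_i}{|h|}\le Q+\sqrt{\delta_n},\qquad Q=\frac{\sum_ih_i(\zeta_i-\lambda)}{|h|}.$$
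Here $\mathbb EQ=0$ and $\mathbb EQ^2=1-\lambda^2$, and $\mathbb EQ^4\le3$ once $\lambda^2\le\frac13$. The Hölder and Cauchy–Schwarz inequalities give
$$\frac{(1-\lambda^2)^{3/2}}{2\sqrt3}\le\tfrac12\mathbb E|Q|=\mathbb EQ_-\le\sqrt{\delta_n}+\mathbb P\big[Q<-\sqrt{\delta_n}\big]^{1/2}.$$
The rule errs whenever $Q<-\sqrt{\delta_n}$. Its error probability is therefore at least $\frac1{12}-o(1)$. ∎

To conclude, we return to the setting of [1], where $K$ is fixed. There the ranking and the grid of learning rates are unnecessary. Take $M$ blocks in (2), and write $w^\pm_{kj}=(v^\pm_{kj})^2$ with initial values $v^\pm_{kj}=(M\sqrt n)^{-1/2}$. Use the cross-entropy loss
$$\ell(f,z)=\log\sum_ke^{f_k}-f_z.$$
Run one pass of stochastic gradient descent over the $n$ examples, with step size $n^{-1/2}$ for all parameters $v$ and $\theta$. Return $\arg\max_kf_{k,t}$ for a uniformly random $t\in[n]$.

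**Theorem 5.** *Fix $K$, and let $M_n/n\to\infty$. This network is consistent for every distribution of $(X,Y)$ if and only if $\sqrt n\,(\frac{K-1}K-\alpha_n)\to\infty$.*

*Proof.* Necessity follows from Theorem 1 and Remark 1. For sufficiency, assume $\lambda\sqrt n\to\infty$ and $n\ge16$. By passing to subsequences, we may also assume that $\lambda$ converges in $[0,1]$.

Put $\eta=2/\sqrt n\le\frac12$ and $r_k=\operatorname{softmax}_k(f(X))-\mathbf 1\{Z=k\}$. A gradient step consists of (4) with $\beta=n^{-1/2}$, together with
$$w^\pm_{kj}\leftarrow w^\pm_{kj}\big(1\mp\eta r_k\varphi(X;\theta_j)\big)^2.$$
Convexity gives $-\langle r,f(X)\rangle\le\ell(0,Z)-\ell(f(X),Z)\le\log K$. Hence $W_{t+1}\le(1+\eta^2)W_t+2\eta\log K$. As $W_1=2K/\sqrt n$, we get $W_t=O(\sqrt n)$. So Lemma 2(b) applies with $\beta\Gamma=O(n)=o(M)$.

*The comparison network.* Let $\mathcal D(f)=\int\mathrm{KL}(q\,\|\operatorname{softmax}f)\,d\mu$. Fix $\delta\in(0,1)$ and define
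$$q'_k=\tfrac1K+(1-\delta)\lambda\big(p_k-\tfrac1K\big)\ge\tfrac\delta K,\qquad f'_k=\log(Kq'_k).$$
Then $|q-q'|\le\delta\lambda$, and the $\chi^2$ bound gives $\mathrm{KL}(q\|q')\le K\delta\lambda^2$. The Hessian of $\ell$ in $f$ is at most the identity. Expanding around $f'$, we obtain for every $f$
$$\mathcal D(f)\le(K+1)\delta\lambda^2+\sum_k\|f_k-f'_k\|_\mu^2.$$

The map $(\lambda,z)\mapsto\lambda^{-1}\log(1+\lambda z)$ extends continuously to the compact set $[0,1]\times[\delta-1,K]$. So $f'_k/\lambda$ converges uniformly to a bounded function $\gamma_k$. Choose admissible $a_k$, independent of $n$, with $\sum_k\|\varphi_{a_k}-\gamma_k\|_\mu^2\le\delta$. Put $f^a_t=(\lambda\varphi_{a_k,t})_{k\in[K]}$. By Lemma 2(b),
$$\limsup_n\ \max_{t\le n}\ \lambda^{-2}\,\mathbb E\mathcal D(f^a_t)\le(K+2)\delta. \tag{11}$$

*The potential.* Let $u^\pm_{kj}$ be the positive and negative parts of $\lambda a_k(\theta_{j,1})/M$. Their total is at most $\lambda B$, where $B=\sum_k\|a_k\|_\infty$. Put $\Phi_t=\sum_{k,j,\pm}H(u^\pm_{kj},w^\pm_{kj,t})$. Then
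$$\Phi_1\le\frac{2K}{\sqrt n}+\lambda B\log(1+\lambda\sqrt nB). \tag{12}$$
Minimizing $2H(u,w)-w$ over $w$ shows that $w\le2H(u,w)+2u$. Hence, for $|z|\le\eta$,
$$H(u,w(1-z)^2)-H(u,w)\le2z(u-w)+z^2(2u+w)\le2z(u-w)+\eta^2\big(4u+2H(u,w)\big).$$
Sum over the weights, use the convexity of $\ell$, and take expectations:
$$\mathbb E\Phi_{t+1}\le(1+2\eta^2)\,\mathbb E\Phi_t-2\eta\,\mathbb E\big[\mathcal D(f_t)-\mathcal D(f^a_t)\big]+4\eta^2\lambda B.$$
Multiply by $(1+2\eta^2)^{-t}\in[e^{-8},1]$ and sum over $t\le n$. Since $\mathcal D$ and $\Phi$ are nonnegative,
$$\frac{e^{-8}}n\sum_{t\le n}\mathbb E\mathcal D(f_t)\le\max_{t\le n}\mathbb E\mathcal D(f^a_t)+\frac{\mathbb E\Phi_1}{4\sqrt n}+\frac{4\lambda B}{\sqrt n}.$$
By (12) and $\lambda\sqrt n\to\infty$, the last two terms are $o(\lambda^2)$. Since $\delta$ in (11) is arbitrary, the returned network has $\mathbb E\mathcal D=o(\lambda^2)$. Pinsker's inequality and Lemma 1(a) give $\mathcal E\le\lambda^{-1}\sqrt{2\,\mathbb E\mathcal D}\to0$. ∎

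**Remark 3.** The reason one step size serves all noise levels is visible in (12). Up to a logarithm, the cost of reaching a signal of size $\lambda$ is linear in $\lambda$. The resulting error, of order $\lambda/\sqrt n$ up to that logarithm, is negligible against the squared signal $\lambda^2$ whenever $\lambda\sqrt n\to\infty$.

## 3 Numerical Illustration

The table evaluates the three sample sizes discussed above. Its entries are values of the formulas, not experimental results. The first three rows use the size of CIFAR10, as in [1].

| $n$ | $K$ | $\alpha$ | $n\lambda^2$ | $S$ | $N$ |
|---|---|---|---|---|---|
| 50,000 | 10 | 0.50 | 9,900 | 19,800 | 11,100 |
| 50,000 | 10 | 0.85 | 154 | 1,030 | 266 |
| 50,000 | 10 | 0.89 | 6.2 | 56 | 12 |
| 1,000,000 | 1,000 | 0.998 | 1.0 | 501 | 56 |

In the third row $\alpha$ is below $\frac{K-1}K$, yet the whole sample conveys no more than about twelve clean labels. In the last row a bound of order $1/\sqrt{n\lambda^2}$ is vacuous, although $S$ and $N$ are well above one.

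## 4 Discussion

Under symmetric label noise, universal consistency is possible exactly when $nC/\log K\to\infty$, and knowledge of the noise probability does not enlarge this region. An explicit DNN covers all of it, whereas $L_1$-consistency alone does not.

The results have limitations. They concern one pass over the data and a randomly selected iterate, so they do not cover networks trained until they memorize. As in [12], the proofs show that training the inner weights does no harm, but they draw no benefit from feature learning. Theorem 4 does not cover smoothers tuned by cross-validation, and the two bounds in Theorem 3 differ by the square root of a logarithm. It remains open whether ordinary gradient descent on the cross-entropy loss reaches the capacity condition when $K$ grows.

## References

[1] C. E. Priebe, N. Huang, S. Villar, C. Mu and L. Chen, "Deep learning is provably robust to symmetric label noise," arXiv:2210.15083, 2022.

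[2] G. Lugosi, "Learning with an unreliable teacher," *Pattern Recognition*, 1992.

[3] T. I. Cannings, Y. Fan and R. J. Samworth, "Classification with imperfect training labels," *Biometrika*, 2020.

[4] P. Chen et al., "Robustness of accuracy metric and its inspirations in learning with noisy labels," arXiv:2012.04193, 2020.

[5] D. Oyen et al., "Robustness to label noise depends on the shape of the noise distribution in feature space," arXiv:2206.01106, 2022.

[6] Y. Zhu, J. Zhang, A. Gangrade and C. Scott, "Label noise: Ignorance is bliss," *NeurIPS*, 2024.

[7] D. Angluin and P. Laird, "Learning from noisy examples," *Machine Learning*, 1988.

[8] C. Gentile and D. P. Helmbold, "Improved lower bounds for learning from noisy examples: An information-theoretic approach," *COLT*, 1998.

[9] M. Li, M. Soltanolkotabi and S. Oymak, "Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks," *AISTATS*, 2020.

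[10] H. Liu, B. Li, C. Yang and Y. Wang, "The exploration of error bounds in classification with noisy labels," arXiv:2501.15163, 2025.

[11] Z. Ji, J. D. Li and M. Telgarsky, "Early-stopped neural networks are consistent," *NeurIPS*, 2021.

[12] S. Drews and M. Kohler, "On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent," arXiv:2208.14283, 2022.

[13] A. Rahimi and B. Recht, "Weighted sums of random kitchen sinks," *NeurIPS*, 2008.

[14] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, 1997.

[15] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[16] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[17] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *COLT*, 2015.

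[18] E. Amid and M. K. Warmuth, "Winnowing with gradient descent," *COLT*, 2020.

[19] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[20] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, 1991.

## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* (a) Suppose $k=g^*(x)$ differs from $l=\tilde g_n(x)$. Then $q_{ln}\ge q_{kn}$ at $x$, so by (1)
$$\lambda(p_k-p_l)=q_k-q_l\le|q_{kn}-q_k|+|q_{ln}-q_l|.$$
Integration gives the first bound, and Cauchy–Schwarz gives the second.

(b) Let $A_z=b+\lambda\mathbf 1\{z=1\}$ be the first row of the transition matrix. Then
$$C=\sum_zA_z\log(KA_z)=\sum_zH(A_z,1/K).$$
The function $y\mapsto\sum_zH(A_z,y)$ is minimized at $y=1/K$. Evaluating it at $y=b$ gives $C\le H(b+\lambda,b)$, where the right side is infinite if $b=0$.

For the lower bound on $C$, keep only the term $z=1$. Then apply $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$ with $y=(K-1)\lambda$, noting that $y/K\ge\lambda/2$.

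The upper bound is an equality if $\lambda=1$. Otherwise write
$$C=\lambda\log(KA_1)+\frac{1-\lambda}K\sum_z\log(KA_z).$$
The last sum is nonpositive by Jensen's inequality, and $KA_1=1+(K-1)\lambda$.

In particular, $C\le\min(\lambda\log K,K\lambda^2)$. Since $1-\alpha\le\lambda+1/K$,
$$S\ge\frac n2\min(\lambda,K\lambda^2)\ge\frac{\log2}2N\ge\frac N3.\qquad∎$$

*Proof of Lemma 2.* (a) We use [20, Theorem 2]: if $\psi$ is continuous, bounded and nonconstant, then linear combinations of the functions $y\mapsto\psi(\langle\omega,y\rangle+\omega_0)$ are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$.

With suitable weights, a block computes $\psi(\langle\omega,\bar x\rangle+\omega_0)$ for $\psi=\sigma\circ\dots\circ\sigma$. The map $x\mapsto\bar x$ is a homeomorphism onto the open unit ball. So the span of the blocks is dense in $L_2(\mu)$. Each block $\varphi(\cdot\,;\theta)$ is in turn a uniform limit of functions $\varphi_a$, where $a$ is the $\nu$-normalized indicator of a shrinking ball around $\theta$.

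(b) The initial parameters are independent, so $\mathbb E\|\varphi_{a,1}-\varphi_a\|_\mu^2\le\|a\|_\nu^2/M$.

Write $\Lambda=\Lambda(a)$ and $G_j=\sum_{t,k,\pm}w^\pm_{kj,t}$. Consider a block with $a(\theta_{j,1})\ne0$. If $\beta\Lambda G_j\le1$, induction on (4) shows that its parameters stay within distance $\beta\Lambda G_j$ of $\theta_{j,1}$. Its output then changes by at most $\beta\Lambda^2G_j$. The output always changes by at most 1, so the same bound holds when $\beta\Lambda G_j>1$, and it also bounds the squared change. By Jensen's inequality,
$$\mathbb E\|\varphi_{a,t}-\varphi_{a,1}\|_\mu^2\le\frac{\|a\|_\infty^2\beta\Lambda^2}M\sum_j\mathbb EG_j\le\frac{\|a\|_\infty^2\beta\Lambda^2\Gamma}M.$$
Combining the two bounds proves the claim. ∎

*Proof of Lemma 3.* Put $\pi_k=\mathbb P[Y=k]$ and $y_0=b+\lambda\varepsilon/2$. The count of label $k$ among the first $m$ examples is binomial with parameters $m$ and $b+\lambda\pi_k$. Call the label *frequent* if its count exceeds $my_0$.

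At most $1/\varepsilon$ labels have $\pi_k\ge\varepsilon$. By Chebyshev's inequality, each of them fails to be frequent with probability at most
$$\frac{4(1-\alpha)}{m\lambda^2\varepsilon^2}\le\frac{12}{\varepsilon^2S}.$$

It remains to bound the number of frequent labels. By the Chernoff bound, a label with $y=b+\lambda\pi_k\le y_0$ is frequent with probability at most
$$F(y)=e^{-mH(y_0,y)}=(y/y_0)^{my_0}e^{m(y_0-y)}\le1.$$
For $y>0$,
$$F''(y)=\frac{mF(y)}{y^2}\big(m(y_0-y)^2-y_0\big).$$
Since $S\ge N/3\ge48/\varepsilon^2$, on the interval $[b,b+\lambda\varepsilon/4]$ we have
$$m(y_0-y)^2\ge n\lambda^2\varepsilon^2/48\ge1-\alpha\ge y_0.$$
Thus $F$ is convex on that interval.

We claim that $F(b)\le1/K$. This is clear if $b=0$. If $b>0$, the ratio
$$\frac{H(b+z,b)}{z^2}=\int_0^1\frac{1-u}{b+uz}\,du$$
decreases in $z>0$. Lemma 1(b) then gives $H(y_0,b)\ge\frac{\varepsilon^2}4H(b+\lambda,b)\ge\frac{\varepsilon^2}4C$. Hence $F(b)\le K^{-N\varepsilon^2/12}\le1/K$.

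By convexity, a label with $\pi_k\le\varepsilon/4$ is frequent with probability at most $1/K+4\pi_k/\varepsilon$. The same bound is trivial for larger $\pi_k$. The expected number of frequent labels is therefore at most $1+4/\varepsilon\le5/\varepsilon$. By Markov's inequality, there are more than $\rho$ of them with probability at most $5/(\varepsilon\rho)$. Outside that event, every frequent label has rank at most $\rho$. ∎
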